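\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Submanifold Theorem for\\
Tuning without Forgetting in Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayram, Belabbas and Ba\c{s}ar showed that, under linearized controllability and
transversality, the controls with which a neural ODE fits finitely many samples
form a Banach submanifold of finite codimension. Their theorem is the geometric
basis of Tuning without Forgetting (TwF). In this note, we prove it in two short
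steps. A linear dependence argument shows that the joint residual of the samples
has a surjective derivative, and one explicit formula then gives a chart. The
codimension, the tangent space and an exact TwF update can be read from this
chart. We also show by an example that the transversality hypothesis must
concern the whole family of samples, and not only its pairs.
\end{abstract}

\section{Introduction}

Supervised learning with a neural ODE $\dot x=f(x,u)$ is a problem of
simultaneous control: a single input $u$ has to steer every training point to
its label~\cite{AS,CLT}. If $\varphi(u,\cdot)$ is the time-one flow and $R$ is a
readout map, the controls that fit the first $j$ samples $(x^i,y^i)$ make up the
set
\[
  M_j=\{u \mid R\varphi(u,x^i)=y^i \text{ for } i=1,\dots,j\}.
\]

Tuning without Forgetting (TwF), due to Bayram, Liu, Belabbas and
Ba\c{s}ar~\cite{BLBB}, learns the next sample by moving the control in
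directions tangent to $M_j$. This calls for a smooth structure on $M_j$. Bayram,
Belabbas and Ba\c{s}ar~\cite[Theorem~1]{BBB} supplied it by showing that $M_j$
is a Banach submanifold of finite codimension. The result has since been used
for disturbance rejection~\cite{BBB2} and for private decentralized
learning~\cite{BBB3}.

The proof in~\cite{BBB}, which is the only one we know of, proceeds sample by
sample. It builds a right inverse from the controllability Gramian, and obtains
a submanifold for each sample from two theorems of Gl\"ockner on
submersions~\cite{Gl}. It then identifies the tangent spaces, shows through a
quotient space that their intersection splits, applies a transversal
intersection theorem~\cite{AMR}, and repeats. We treat all the samples at once
and need none of these steps. Our only tools are the inverse function theorem
and the smooth dependence of a trajectory on its control, on which the earlier
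proof rests as well.

The ingredients are classical, and our contribution is their arrangement.
Cooper~\cite{Co} stacks the residuals of a network with finitely many weights to
show that its global minima generically form a manifold, and he also uses the
familiar fact that transversal constraints have independent normals. Stacking
underlies the $q$-folded system of~\cite{AS} and the numerical method
of~\cite{BLBB} too. Our chart is a form of the textbook linearization of a
submersion~\cite[Ch.~I, \S5]{La}, and the resulting description of the tangent
space goes back to Lyusternik~\cite{Ly}.

This note contributes the following:
\begin{itemize}
\item A short, self-contained proof of~\cite[Theorem~1]{BBB}, which gives the
codimension and does not use the bracket-generating assumption.
\item An explicit chart, which turns a tangent descent direction into an update
that keeps the learned labels exactly.
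\item An example in which all pairs of constraints are transversal and the
conclusion fails. It settles how the hypothesis of~\cite{BBB} has to be read.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and recalls the two tools.
Section~\ref{sec:main} states the results, Section~\ref{sec:proof} proves them,
and Section~\ref{sec:sum} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $\cV=L^\infty([0,1],\R^p)$ and let $f:\R^n\times\R^p\to\R^n$ be smooth. The
model is
\begin{equation}\label{eq:sys}
  \dot x(t)=f(x(t),u(t)),\qquad u\in\cV.
\end{equation}
As in~\cite{BBB}, its solutions $\varphi_t(u,x)$ are taken to exist on $[0,1]$,
we write $\varphi=\varphi_1$, and the readout $R:\R^n\to\R^{n_o}$ is linear and
onto. A \emph{paired set} $(\mathcal X,\mathcal Y)=\{(x^i,y^i)\}_{i=1}^q$
consists of distinct points $x^i\in\R^n$ and labels $y^i\in\R^{n_o}$. If the
inputs are first lifted to a larger state space, $x^i$ denotes the lifted point.
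We set
\[
  F_i(u)=R\varphi(u,x^i)-y^i,\qquad
  U_i=U(x^i,y^i)=F_i^{-1}(0),\qquad
  M_j=\bigcap_{i=1}^jU_i .
\]

For $u\in M\subset\cV$, let $T_uM$ be the set of velocities at $u$ of $C^1$
curves in $M$. We call $M$ a \emph{Banach submanifold of codimension $m$ near
$u$} if there are a smooth diffeomorphism $\psi:O\to O'$ between open subsets of
$\cV$, with $u\in O$, and a closed subspace $N$ of codimension $m$, such that
$\psi(M\cap O)=N\cap O'$. In that case $T_wM$ is the usual tangent space, and it
has codimension $m$, for every $w\in M\cap O$.

We use the \emph{inverse function theorem}: a smooth map between Banach spaces
whose derivative at a point is an isomorphism is a smooth diffeomorphism near
that point. Its equivalent implicit form says that if $H$ is smooth,
$H(\xi_0,u_0)=0$ and $\partial_\xi H(\xi_0,u_0)$ is an isomorphism, then the
zeros of $H$ near $(\xi_0,u_0)$ form the graph of a smooth map
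$u\mapsto\xi(u)$~\cite[Ch.~I, \S5]{La}.

The second tool is equally standard. To be self-contained, we include a proof by
Robbin's method~\cite{Ro}.

\begin{lemma}\label{lem:smooth}
For each $x\in\R^n$, the map $u\mapsto\varphi(u,x)$ is smooth on $\cV$. Its
derivative at $u$ sends $v\in\cV$ to $z(1)$, where
\begin{equation}\label{eq:lin}
  \dot z=A(t)z+B(t)v,\qquad z(0)=0,
\end{equation}
and $A(t)$, $B(t)$ are the values of $\partial_xf$, $\partial_uf$ at
$(\varphi_t(u,x),u(t))$.
\end{lemma}

\begin{proof}
The trajectory is the unique zero $\xi\in C([0,1],\R^n)$ of
\[
  H(\xi,u)(t)=\xi(t)-x-\int_0^tf(\xi(\tau),u(\tau))\,d\tau .
\]
Every derivative of $f$ is bounded on bounded sets, so Taylor's formula holds
uniformly in $\tau$ and $H$ is smooth for the supremum norms. At the trajectory,
$\partial_\xi H=I-K$ with $(Kz)(t)=\int_0^tAz\,d\tau$. Since
$\|K^m\|\le\|A\|_\infty^m/m!$, the series $\sum_{m\ge0}K^m$ inverts $I-K$. Hence
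the trajectory $\xi(u)$ is smooth in $u$, and differentiating $H(\xi(u),u)=0$
gives~\eqref{eq:lin}.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Geometry of the Memorizing Controls}

The theorem involves two properties of the model, both taken from~\cite{BBB}.

\begin{definition}[Linearized Controllability Property]
The model has the \emph{linearized controllability property} (LCP) at $x^i$ if,
for each $u\in U_i$, its linearization along $\varphi_t(u,x^i)$ is controllable
on $[0,1]$. That is, the map $v\mapsto z(1)$ in~\eqref{eq:lin} is onto $\R^n$.
\end{definition}

The sets $U_1,\dots,U_q$ \emph{intersect transversally} if, at each of their
common points $u$,
\begin{equation}\label{eq:trans}
  T_uU_k+\bigcap_{i<k}T_uU_i=\cV,\qquad k=1,\dots,q.
\end{equation}
An empty intersection stands for $\cV$, so the case $k=1$ always holds.
In~\cite{BBB}, transversality is written out for two sets only.
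Condition~\eqref{eq:trans} is its usual extension to a finite family, and it is
what the iteration in that proof needs when the $k$th set is added. We return to
this point in Proposition~\ref{prop:pair}.

\begin{definition}[Strong Memorization Property]
The model has the \emph{strong memorization property of degree $q$} if, for
every paired set of size $q$, the sets $U_1,\dots,U_q$ have a common point and
intersect transversally.
\end{definition}

Fix a paired set $(\mathcal X,\mathcal Y)$ of size $q$. The hypotheses
of~\cite{BBB} are the following three.

\begin{assumption}\label{a1}
The vector fields $(x_1,\dots,x_q)\mapsto(f(x_1,\omega),\dots,f(x_q,\omega))$,
$\omega\in\R^p$, are bracket-generating on the set of $q$-tuples of distinct
points.
\end{assumption}

\begin{assumption}\label{a2}
The LCP holds at each point of $\mathcal X$.
\end{assumption}

\begin{assumption}\label{a3}
The strong memorization property of degree $q$ holds.
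\end{assumption}

\begin{theorem}\label{thm:main}
Under (A\ref{a2}) and (A\ref{a3}), for each $1\le j\le q$, the set
$M_j=\bigcap_{i=1}^jU(x^i,y^i)$ is a nonempty smooth Banach submanifold of $\cV$
of codimension $jn_o$.
\end{theorem}

The proof is in Section~\ref{sec:chart}. The statement
contains~\cite[Theorem~1]{BBB}, which assumes (A\ref{a1}) in addition. That
assumption serves there to produce a memorizing control, which (A\ref{a3})
already provides.

One might hope to replace~\eqref{eq:trans} by transversality of every pair. For
$q\le2$ the two conditions coincide. For three samples the statement would
become false.

\begin{proposition}\label{prop:pair}
For $q=3$, there are a model and a paired set that satisfy (A\ref{a1}),
(A\ref{a2}), and (A\ref{a3}) with pairwise transversality in place
of~\eqref{eq:trans}, and for which $M_3$ is not a submanifold.
\end{proposition}

The example is given in Section~\ref{sec:example}. It plays no part in the proof
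of Theorem~\ref{thm:main}.

\subsection{Tuning without Forgetting}

A TwF update should lower the cost
$\mathcal J_{j+1}=\frac12\|F_{j+1}\|^2$ of a new sample and stay in $M_j$. Our
chart recovers the tangent space found in~\cite[Corollary~1]{BBB}, and it
produces such an update from any tangent descent direction.

\begin{corollary}\label{cor:twf}
Assume (A\ref{a2}) and (A\ref{a3}), and let $u\in M_j$. Then
$T_uM_j=\bigcap_{i\le j}\ker DF_i(u)$. For each $d$ in this space, there is a
smooth curve $u_\varepsilon=u+\varepsilon d+O(\varepsilon^2)$ in $M_j$. If $j<q$
and $D\mathcal J_{j+1}(u)d<0$, then
$\mathcal J_{j+1}(u_\varepsilon)<\mathcal J_{j+1}(u)$ for small $\varepsilon>0$.
\end{corollary}

We claim exactness only for the corrected step $u_\varepsilon$. The straight
step $u+\varepsilon d$ may leave $M_j$, and in general it keeps the old labels
only up to $O(\varepsilon^2)$.

\section{Proof of the Main Theorem}\label{sec:proof}

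\paragraph{Overview of the Proof:}
A linear relation among the linearized constraints would give a nonzero
functional that vanishes on both summands in~\eqref{eq:trans}. So there is no
such relation, and the joint derivative $L$ has a right inverse. With it we
write down a change of variables that carries $M_j$ to $\ker L$.

\subsection{A Chart for $M_j$}\label{sec:chart}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (A\ref{a3}), $M_j$ is nonempty. Fix $u\in M_j$. Applying (A\ref{a3}) to the
paired set $\{(x^i,R\varphi(u,x^i))\}_{i=1}^q$, whose first $j$ labels are the
given ones, shows that~\eqref{eq:trans} holds at $u$ for $k\le j$. Put
\[
  F=(F_1,\dots,F_j):\cV\to\R^{jn_o},\qquad L_i=DF_i(u),\qquad L=DF(u).
\]
For $i\le j$, the map $L_i$ is onto, by Lemma~\ref{lem:smooth}, (A\ref{a2}) and
the surjectivity of $R$. It vanishes on $T_uU_i$, because $F_i$ vanishes on
$U_i$.

\emph{Step 1: $L$ is onto.} Otherwise some nonzero vector
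$(\lambda_1,\dots,\lambda_j)\in(\R^{n_o})^j$ is orthogonal to its range. If $k$
is the last index with $\lambda_k\ne0$, then
\[
  \lambda_k^\top L_k=-\sum_{i<k}\lambda_i^\top L_i .
\]
The left side vanishes on $T_uU_k$ and the right side on
$\bigcap_{i<k}T_uU_i$. By~\eqref{eq:trans}, $\lambda_k^\top L_k=0$ on all of
$\cV$. This is impossible, since $L_k$ is onto.

\emph{Step 2: the chart.} Choose a linear map $S:\R^{jn_o}\to\cV$ with $LS=I$.
It is bounded, as its domain is finite-dimensional. The smooth map
\begin{equation}\label{eq:chart}
  \Psi:\cV\to\cV,\qquad \Psi(v)=v+S\bigl(F(u+v)-Lv\bigr),
\end{equation}
satisfies
\[
  \Psi(0)=0,\qquad D\Psi(0)=I,\qquad L\Psi(v)=F(u+v).
\]
By the inverse function theorem, $\Psi$ is a diffeomorphism near $0$. By the
last identity, $u+v\in M_j$ if and only if $\Psi(v)\in\ker L$, and $\ker L$ is a
closed subspace of codimension $jn_o$. Thus $w\mapsto\Psi(w-u)$ is the required
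chart.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:twf}]
Since $F$ vanishes on $M_j$, we have $T_uM_j\subset\ker L$. For $d\in\ker L$,
the smooth curve $u_\varepsilon=u+\Psi^{-1}(\varepsilon d)$ lies in $M_j$ and
has velocity $d$ at $\varepsilon=0$. This gives the reverse inclusion and the
expansion of $u_\varepsilon$. The last claim follows from the chain rule.
\end{proof}

\subsection{Pairwise Transversality Does Not Suffice}\label{sec:example}

Step~2 and the proof of Corollary~\ref{cor:twf} use only that $L$ is onto. So,
for any subfamily of the samples, they give the codimension and the tangent
space of the common zero set at each point where the joint derivative is onto.

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Identify $\R^2$ with $\C$ and let $R$ be the real part. Let $\rho$ be a smooth
function that is zero on $(-\infty,0]$ and positive on $(0,\infty)$. With the
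control variable $u=(a,b,c_0,c_1,c_2,s)\in\C^5\times\R$, take
\[
  f(x,u)=a+bx+\rho(s)\,e^{-|x|^2}(c_0+c_1x+c_2x^2).
\]
For a bounded control, $f$ is globally Lipschitz in $x$. Hence each trajectory
exists on $[0,1]$, and the Jacobians of $f$ are bounded along it, as required
in~\cite{BBB}.\footnote{That requirement cannot mean one bound on
$\partial_xf$ for all states and controls. All the maps $\varphi(u,\cdot)$ would
then share a Lipschitz constant, which contradicts (A\ref{a3}) when $q\ge2$.}

\emph{(A\ref{a1}) and memorization.} Set $a=b=0$ and $s=1$. By Lagrange
interpolation, a unique choice of $c=(c_0,c_1,c_2)$ gives three distinct points
any prescribed velocities. This proves (A\ref{a1}). Triples of distinct points
form a connected open subset of $\C^3$, because collisions have real codimension
two. So any such triple can be joined, by a smooth path in this set, to one with
prescribed real parts. Interpolating the velocities of the path gives a
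continuous control that memorizes the labels.

\emph{(A\ref{a2}) and pairwise transversality.} Fix any control, and let
$\xi_i,\xi_k$ be the trajectories of two distinct points. They never meet, so
$|\xi_i-\xi_k|$ has a positive lower bound on $[0,1]$. If only $a$ and $b$ are
varied, the linearized equations are
\[
  \dot z_\ell=A_\ell(t)z_\ell+\delta a(t)+\delta b(t)\,\xi_\ell(t),
  \qquad \ell\in\{i,k\}.
\]
Given $w_i,w_k\in\C$, substitute $z_\ell(t)=tw_\ell$ and solve these two
equations for $\delta a,\delta b$. The solution is bounded. Thus the LCP holds
everywhere, and $(L_i,L_k)$ is onto $\R^2$. In particular, $U_i$ and $U_k$ are
submanifolds, with tangent spaces $\ker L_i$ and $\ker L_k$ at a common point.
For $v\in\cV$, choose $v'$ with $L_iv'=0$ and $L_kv'=L_kv$. Then
$v=v'+(v-v')\in\ker L_i+\ker L_k$, so the pair is transversal.

\emph{Failure of the conclusion.} Take
$(x^1,x^2,x^3)=(y^1,y^2,y^3)=(-1,1,0)$. The constant controls
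$u^s=(0,\dots,0,s)$, $-1\le s\le1$, move no point, so they form a segment in
$M_3$. For controls near $u^{-1}$, the term containing $\rho$ vanishes and the
flow is affine in $x$. There $F_3=\frac12(F_1+F_2)$, so $M_3$ coincides with
$M_2$ and has codimension $2$. At $u^1$, varying only $c$ gives
\[
  \dot z_i=\rho(1)\,e^{-|x^i|^2}
  \bigl(\delta c_0+\delta c_1x^i+\delta c_2(x^i)^2\bigr),\qquad i=1,2,3.
\]
By interpolation, $(L_1,L_2,L_3)$ is onto, so $M_3$ has codimension $3$ near
$u^1$. The codimension of a submanifold is locally constant and cannot change
along a segment. Hence $M_3$ is not a submanifold.
\end{proof}

\section{Summary and Future Work}\label{sec:sum}

We have derived the submanifold theorem of~\cite{BBB} from one linear dependence
argument and the chart~\eqref{eq:chart}. The same chart gives the tangent space
and a TwF update that keeps the learned labels exactly. We have also seen that
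pairwise transversality is too weak for the theorem.

The construction is local. A natural next step is to bound $\|S\|$ and the size
of the chart along a training run, for specific architectures. Such bounds would
give admissible step sizes for the corrected update.

\end{document}
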